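# Few Hessian-vector products suffice for bound constrained convex quadratics with sparse solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a convex quadratic function of $n$ bounded variables whose Hessian is available only through matrix-vector products. We assume that some solution differs from the initial point in at most $d$ components. For nonnegativity constraints and the initial point $0$, this means that it lies on a face of dimension at most $d$. We present a randomized algorithm that finds an exact solution with an expected number of $O(d^2\log^3 n)$ products. The bound holds for every positive semidefinite Hessian and does not depend on conditioning or on dual degeneracy. Given $d$, a bound $L$ on the Hessian and a bound $D$ on the distance to that solution, $O(d\log(n/\varepsilon))$ products give an error of at most $\varepsilon LD^2$ with high probability. In contrast, every deterministic exact method needs $n-1$ products in the worst case, even when $d=1$. The results count products in exact real arithmetic. The other operations of the algorithms include enumerations whose size is exponential in $d$.

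**Key words.** Quadratic programming, active set methods, dual degeneracy, finite termination, oracle complexity, randomized algorithms.

**AMS subject classifications.** 65K05, 68W20, 90C20, 90C60

## 1 Introduction

In large bound constrained quadratic problems the Hessian $H$ is often known only through a routine that multiplies it by a vector. Effective methods for these problems move between the faces of the feasible box and use an unconstrained technique on each of them. If the optimal face were known and had dimension $d$, the conjugate gradient method [11] would finish after $d$ steps, whatever the number of variables and the condition number. The difficulty is to find the face.

Bielschowsky, Friedlander, Gomes, Martínez and Raydan [2] proposed to adapt the work done on each face to its dimension. They also sought to identify the final face under dual degeneracy without using bounds on $H$. This suggests the question studied here: can the number of products of the *whole* process, identification included, be governed by the dimension of the optimal face?

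The earlier results closest to this question are the following.

(a) Finite termination of active set methods was proved in [16] for nondegenerate problems, and in [2, 7, 9] for degenerate ones. The method of [8] also has a linear rate, expressed through the condition number $\kappa$. Identification in degenerate and nearly degenerate problems remains a subject of study [6, 20].

(b) Greedy selection of variables, analyzed in [21] for problems without bounds, reads $O(d\kappa\log(1/\varepsilon))$ columns of $H$. Garber [10] obtained a rate that depends on the dimension of the optimal face, under strict complementarity and quadratic growth.

(c) For nonnegativity constraints and a positive definite $M$-matrix, one can find the exact solution releasing only variables that are positive at it. See [15].

(d) If $H=A^TA$ and products with the factor are available, one can use random sketches of $A$, which preserve $x^THx$ on sparse vectors. See [18]. Sketches formed with $H$ itself measure $\|Hx\|$ instead.

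If the gradient vanishes at the solution, each product gives a linear equation for it, as in compressed sensing. In general these equations contain up to $n$ unknown multipliers. For an arbitrary positive semidefinite $H$, we know of no earlier bound for exact solution that is independent of the data and better than the $n$ products needed to read the matrix.

Assuming that some solution differs from the initial point in at most $d$ components, we prove the following.

(1) An exact solution can be found with an expected number of $O(d^2\log^3n)$ products. The Hessian may be singular, the solution may be degenerate or not unique, and neither $d$ nor any bound on the data needs to be known (Theorem 4.1).

(2) Given $d$, $L\ge\|H\|$ and a bound $D$ on the distance to that solution, $O(d\log(n/\varepsilon))$ products give an error of at most $\varepsilon LD^2$ with high probability (Theorem 2.2).

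(3) Deterministic methods cannot achieve either bound, even for $d=1$. Exact methods that multiply $H$ only by vectors of small faces cannot achieve the first one, even if they are randomized (Theorems 5.1 and 5.2).

Up to logarithmic factors, the order $d$ in (2) is already necessary for solving a linear system of order $d$ with polynomially small error [3].

We stress that only products are counted. Our algorithms enumerate all sets of $d$ variables, so they bound the information needed to solve the problem and are not proposed as practical codes.

Section 2 presents the basic algorithm and proves (2). Section 3 shows how to estimate the curvature along all sparse directions at once. The two tools are combined in Section 4 to prove (1). Section 5 contains the lower bounds, and Section 6 the conclusions.

## 2 Main model algorithm

The problem is

$$\text{Minimize } \Psi(x)=\tfrac12x^THx+b^Tx\quad\text{subject to } x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{2.1}$$

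where $n\ge2$, $H$ is symmetric and positive semidefinite, and infinite bounds are allowed. A method knows $b,l,u$. It may request *products* $Hv$, draw random numbers, and perform any other computation exactly. Up to constant factors, counting products is the same as counting gradient evaluations.

After a translation, which costs one product, the initial point is $0\in\Omega$. A vector is *$k$-sparse* if it has at most $k$ nonzero components. For $S\subset\{1,\dots,n\}$, $E_S$ is the subspace of vectors that vanish outside $S$. We assume that (2.1) has a $d$-sparse solution $x^*$, with $1\le d\le n$. We write $\Psi^*=\Psi(x^*)$, $\|x\|_H=(x^THx)^{1/2}$ and $t_+=\max\{t,0\}$. The Euclidean norm is $\|\cdot\|$.

For $y\in\Omega$ we have $\nabla\Psi(x^*)^T(y-x^*)\ge0$, and so

$$\Psi(y)-\Psi^*=\nabla\Psi(x^*)^T(y-x^*)+\tfrac12\|y-x^*\|_H^2\ \ge\ \tfrac12\|y-x^*\|_H^2.\tag{2.2}$$

Define

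$$B(x,y)=\tfrac12x^THy+\tfrac12b^T(x+y).$$

This function is affine in each argument, and $B(x,x)=\Psi(x)$. Since $B(x^*,y)-\Psi^*=\frac12\nabla\Psi(x^*)^T(y-x^*)$, we obtain

$$0\le B(x^*,y)-\Psi^*\le\tfrac12(\Psi(y)-\Psi^*)\quad\text{for all } y\in\Omega.\tag{2.3}$$

The algorithm holds a list of guesses $(x_i,c_i)$ for $(x^*,\Psi^*)$. By (2.3), the row of the matrix $(B(x_i,x_j)-c_i)$ that belongs to a correct guess has a small weighted 1-norm, whatever the multipliers are. The norms of all the rows can be tested together with Cauchy random variables, as in Indyk [12]. Guesses that fail the test lose weight, as in [14].

**Algorithm 2.1 (Main Model Algorithm)**

Let $(x_i,c_i)\in\Omega\times\mathbb R$, $i=1,\dots,N$, and an integer $T\ge0$ be given. Set $w_i=1$ for all $i$. Perform the following steps $T+1$ times, and return the point $\bar x$ with the least value of $\Psi$.

**Step 1:** Set $W=\sum_iw_i$, $\pi_i=w_i/W$, $\bar x=\sum_i\pi_ix_i$ and $\gamma_i=\Psi(\bar x)-c_i$.

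**Step 2:** Repeat 249 times: draw independent standard Cauchy variables $\xi_1,\dots,\xi_N$ and compute, for all $i$,

$$Y_i=\Big|\sum_j\pi_j\xi_j\,(B(x_i,x_j)-c_i)\Big|.$$

**Step 3:** For each $i$, halve $w_i$ if the median of the 249 values of $Y_i$ is at least $\frac34\gamma_i$.

The product of $H$ with $\sum_j\pi_j\xi_jx_j$ gives all the $Y_i$ of one repetition. An iteration therefore costs 250 products, regardless of $N$. For the analysis, let

$$\rho_i=\sum_j\pi_j|B(x_i,x_j)-c_i|,\qquad \tau_i=\sum_j\pi_j(c_i-c_j)_+,\qquad I=\{i\mid\rho_i\ge\tfrac34\gamma_i\}.$$

Since $\Psi(\bar x)=\sum_{i,j}\pi_i\pi_jB(x_i,x_j)$, we have

$$\sum_i\pi_i\gamma_i\le\sum_i\pi_i\rho_i.\tag{2.4}$$

The first lemma says that the guesses in $I$ account for a fixed fraction of the total discrepancy.

**Lemma 2.1** *At every iteration, $\sum_i\pi_i(\rho_i+\tau_i)\le8\sum_{i\in I}\pi_i(\rho_i+\tau_i)$.*

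*Proof.* Set

$$X_1=\sum_{i\in I}\pi_i\rho_i,\quad X_2=\sum_{i\in I}\pi_i\tau_i,\quad P=\sum_i\pi_i(\gamma_i)_+,\quad Q=\sum_i\pi_i(-\gamma_i)_+.$$

By (2.4), $P-Q\le X_1+\frac34P$. Hence $P\le4(X_1+Q)$.

All indices with $\gamma_i\le0$ belong to $I$. Let $p$ be the sum of their $\pi_i$. Since $c_i-c_j=\gamma_j-\gamma_i$, the pairs with $\gamma_i\le0<\gamma_j$ give

$$X_2\ge pP+(1-p)Q\ge\min\{P,Q\}.$$

Whichever of $P$ and $Q$ is smaller, it follows that $P\le4(X_1+X_2)$.

If $i\notin I$, then $0\le\rho_i<\frac34\gamma_i$, and so $\tau_i\le P$. These indices contribute at most $\frac74P\le7(X_1+X_2)$ to the full sum. $\square$

**Theorem 2.1** *Let $0<\eta\le K$ and $0<\delta<1$. Suppose that $|B(x_i,x_j)-c_i|\le K$ and $|c_i-c_j|\le K$ for all $i,j$, and that some index $o$ satisfies*

$$|c_o-\Psi^*|\le\eta,\qquad|B(x_o,x_j)-B(x^*,x_j)|\le\eta\quad\text{for all }j.\tag{2.5}$$

*If $T\ge64\ln(N^2K/(\eta\delta))$, then with probability at least $1-\delta$ Algorithm 2.1 returns $\bar x\in\Omega$ such that $\Psi(\bar x)-\Psi^*\le100\eta$.*

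*Proof.* Define

$$G=\sum_{i,j}w_iw_j\big(|B(x_i,x_j)-c_i|+(c_i-c_j)_+\big)=W^2\sum_i\pi_i(\rho_i+\tau_i),\qquad Z=G/w_o^2.$$

Initially $Z\le2N^2K$. By (2.4) and the inequality $\tau_i\ge\pi_o(c_i-c_o)_+$,

$$\Psi(\bar x)-c_o=\sum_i\pi_i\gamma_i+\sum_i\pi_i(c_i-c_o)\le\frac{G}{W^2\pi_o}\le Z.\tag{2.6}$$

Consider an iteration at which $\Gamma=\Psi(\bar x)-\Psi^*>100\eta$. We condition on the past and mark updated quantities with primes. By the stability of the Cauchy law, $Y_i$ is distributed as $\rho_i|\xi|$, with $\xi$ standard Cauchy. The median of $|\xi|$ is 1, so each weight with $i\in I$ is halved with probability at least $1/2$. No weight increases. Taking into account only the decrease of the factor $w_i$ in each term of $G$, Lemma 2.1 gives

$$\mathbb E\,G'\le\left(1-\tfrac18\cdot\tfrac14\right)G=\tfrac{31}{32}G.$$

On the other hand, (2.3) and (2.5) imply that

$$\rho_o\le B(x^*,\bar x)-\Psi^*+2\eta\le0.52\,\Gamma,\qquad\gamma_o\ge0.99\,\Gamma.$$

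Thus $Y_o\ge\frac34\gamma_o$ has probability at most $\frac2\pi\arctan(0.52/0.7425)<0.39$. By Hoeffding's inequality, the event $\mathcal A$ that $w_o$ is halved has probability at most $\exp(-2\cdot249\cdot0.11^2)<1/192$. Since $G'\le G$,

$$Z'\le\frac{G'+3G\,\mathbf 1_{\mathcal A}}{w_o^2},\qquad\text{so}\qquad\mathbb E\,Z'\le\tfrac{63}{64}Z.$$

If $\Gamma>100\eta$ at all $T+1$ iterations, then (2.6) gives $Z>99\eta$ after $T$ updates. By Markov's inequality, this has probability at most $2N^2Ke^{-T/64}/(99\eta)\le\delta$. $\square$

We now construct the list of guesses, in a form that will also serve in Section 4.

**Lemma 2.2** *Suppose that we know a seminorm $q$ with $\|x\|_H\le q(x)$ for all $2d$-sparse $x$, a $d$-sparse point $z\in\Omega$, and $r>0$ with $q(x^*-z)\le r$. Let $\varepsilon,\delta\in(0,1)$. Then $O(d\log(n/\varepsilon)+\log(1/\delta))$ products give $\bar x\in\Omega$ such that $\Psi(\bar x)-\Psi^*\le\varepsilon r^2$ with probability at least $1-\delta$.*

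*Proof.* One product gives the function $\lambda(x)=\Psi(z)+\nabla\Psi(z)^T(x-z)$. Let $X_0$ be the set of $d$-sparse $x\in\Omega$ with $q(x-z)\le r$. On this set $\|x-z\|_H\le r$, and

$$B(x,y)=\tfrac12(\lambda(x)+\lambda(y))+\tfrac12(x-z)^TH(y-z).\tag{2.7}$$

In particular, $\Psi-r^2/2\le\lambda\le\Psi$ on $X_0$. Since $x^*\in X_0$, the known number $\lambda_0=\inf_{X_0}\lambda$ satisfies

$$\lambda_0\le\lambda(x^*)\le\Psi^*\le\lambda_0+r^2/2.$$

Let $X=\{x\in X_0\mid\lambda(x)\le\lambda_0+r^2\}$ and $\zeta=\varepsilon/100$. If $|S|=d$, the set $X\cap E_S$ lies in a $q$-ball of $E_S$ of radius $2r$. By the usual volume argument, it can be divided into at most $(9/\zeta)^d$ parts of $q$-diameter at most $\zeta r$. Divide each part into at most $2/\zeta$ cells on which $\lambda$ varies by at most $\zeta r^2$.

Choose a point in every nonempty cell, and pair it with every number $\lambda_0+j\zeta r^2$, for integers $0\le j\le1/\zeta$. This gives $N\le n^d(9/\zeta)^{d+2}$ guesses. By (2.7), the hypotheses of Theorem 2.1 hold with $K=2r^2$ and $\eta=\zeta r^2$, taking $x_o$ in a cell that contains $x^*$. $\square$

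The choice $z=0$, $q=\sqrt L\,\|\cdot\|$ and $r=\sqrt L\,D$ proves the next result.

**Theorem 2.2** *Let $d$, positive bounds $L\ge\|H\|$ and $D\ge\|x^*\|$, and $\varepsilon,\delta\in(0,1)$ be given. Then $O(d\log(n/\varepsilon)+\log(1/\delta))$ products give $\bar x\in\Omega$ such that $\Psi(\bar x)-\Psi^*\le\varepsilon LD^2$ with probability at least $1-\delta$.*

## 3 Curvature along sparse directions

No accuracy fixed in advance yields an exact solution, because the curvatures on different faces may have arbitrarily different sizes. In this section we estimate all of them within a factor $n^{O(1)}$, at a cost that does not depend on those sizes. Preconditioners adapted to sparse vectors have been studied in statistics [13]. Here we must build one from products alone.

From now on, *with high probability* means with probability at least $1-n^{-C}$, where $C$ is any constant fixed in advance. The constants in the $O$-notation may depend on $C$ and on nothing else. When we bound the expected size of a shrinking set, we count it as empty once an exceptional event has occurred.

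We use two elementary facts. First, if the $\xi_j$ are independent and uniform on $[-1,1]$, as they will be throughout this section, then for $P\ge1$

$$\Big|\sum_ja_j\xi_j\Big|\ge\frac1P\max_j|a_j|\quad\text{with probability at least }1-\frac1P.\tag{3.1}$$

To see this, condition on all the variables except one whose coefficient is largest.

Second, a compact set of vectors contains a basis of its span of maximal volume. By Cramer's rule, every member of the set has coordinates in $[-1,1]$ in that basis. Such bases are the barycentric spanners of [1].

The next lemma combines square root updates like those of Ruiz [19] with repeated halving of a sample, in the spirit of [5].

**Lemma 3.1** *Let $z_1,\dots,z_M\in\mathbb R^n$ be given, with $M\le n^2$. With high probability, $O(\log^3n)$ products give numbers $\beta_i$ such that*

$$\|z_i\|_H\le\beta_i\le A\|z_i\|_H\quad\text{for all }i,$$

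*where $A=n^{O(1)}$ is known.*

*Proof.* Multiply $H$ by a Gaussian vector $v_0$. Almost surely, $z_i^THv_0=0$ only if $\|z_i\|_H=0$. For these indices set $\beta_i=0$, and discard them. For the others start with

$$\alpha_i=|z_i^THv_0|/\|v_0\|_H>0,\qquad\beta_i=\infty.$$

Let $P=n^{C_1}$ and $p=\lceil C_1\log_2n\rceil$, with $C_1$ a large constant, and let $Q=PM$. A *round* on an index set $J$ uses two products, each with new variables $\xi_j$:

(a) with $v=\sum_{j\in J}\xi_jz_j/\alpha_j$, replace $\beta_i$ by $\min\{\beta_i,(P\alpha_i|z_i^THv|)^{1/2}\}$ for $i\in J$;

(b) with $v'=\sum_i\xi_iz_i/\beta_i$, replace $\alpha_j$ by $\max\{\alpha_j,|z_j^THv'|/M\}$ for all $j$.

We shall perform $16p^3$ rounds. With high probability, (3.1) then holds for all the sums $z_i^THv$ and $z_j^THv'$. In that case the inequalities $\alpha_i\le\|z_i\|_H\le\beta_i$ are preserved, because $|z_i^THv|\ge\|z_i\|_H^2/(P\alpha_i)$ in (a) and $\|v'\|_H\le M$ in (b).

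Write $c_{ij}=|z_i^THz_j|/\|z_i\|_H$. We call $i$ *resolved* if $\beta_i\le Q^2\|z_i\|_H$. We say that $j\ne i$ *hides* $i$ if $c_{ij}>Q^3\alpha_j$. By (3.1), after (b) we have $\alpha_j\ge|z_i^THz_j|/(Q\beta_i)$ for all $i,j$. Therefore, between rounds,

$$c_{ij}\le Q^3\alpha_j\quad\text{for every resolved }i\text{ and every }j.\tag{3.2}$$

Taking $j=i$ gives $\|z_i\|_H\le Q^3\alpha_i$. By the Cauchy-Schwarz inequality, a resolved index hides no other index. Moreover, if $i\in J$ and no member of $J$ hides $i$, then in (a)

$$P\alpha_i|z_i^THv|\le P\|z_i\|_H^2+P(M-1)Q^3\alpha_i\|z_i\|_H\le Q^4\|z_i\|_H^2,$$

so $i$ is resolved after that round.

It remains to choose the sets $J$. Let $J_0$ contain all the indices, and let $J_{h+1}$ retain each member of $J_h$ independently with probability $1/2$. Consider the following two properties:

- $J_p$ is empty.
- For every $j$ and every $h<p$ with $|J_h|\ge p$, the set $J_{h+1}$ contains one of the $p$ indices $i\in J_h$ with the largest $c_{ij}$, ties being broken in a fixed way.

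Both hold except with probability at most $M(p+1)2^{-p}$. We condition on sets $J_h$ that have them.

We perform stages $h=p-1,\dots,0$. Stage $h$ consists of $16p^2$ rounds. In each of them, $J$ contains each member of $J_h$ independently with probability $1/(4p)$.

Suppose that all of $J_{h+1}$ is resolved when stage $h$ begins. By (3.2) and the second property, every index hides fewer than $p$ members of $J_h$. Let $F$ be the unresolved part of $J_h$ at the beginning of a round. Within $J_h$ only members of $F$ can hide others. So at least half of the members of $F$ are hidden by at most $2p$ members of $J_h$. Each of these is selected, without any index that hides it, with probability at least $1/(8p)$.

Hence a round multiplies the expected size of $F$ by at most $1-1/(16p)$. At the end of the stage, $F$ is empty except with probability at most $Me^{-p}$. The result follows by induction on the stages, with $A=Q^2$. $\square$

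Next we obtain a single vector that detects all the members of a much longer list. The sampling argument is of the kind introduced by Clarkson [4].

**Lemma 3.2** *Let a list of at most $n^k$ vectors be given, with $1\le k\le n$. With high probability, $O(k\log^3n)$ products give a vector $w$ such that $\|w\|_H\le1$ and*

$$|w^THz|\ge\theta\|z\|_H\quad\text{for every }z\text{ in the list},$$

*where $\theta=n^{-O(k)}\le1$ is known.*

*Proof.* As before, discard the vectors with $\|z\|_H=0$. If none remain, take $w=0$. Otherwise we build a set $\mathcal Y$, initially empty, of vectors with $\|y\|_H\le1$. Let

$$\nu(z)=\min\Big\{\sum_{y\in\mathcal Y}|t_y|\ \Big|\ z=\sum_{y\in\mathcal Y}t_yy\Big\},\qquad\mu(z)=\max_{y\in\mathcal Y}|y^THz|,$$

with $\nu=\infty$ outside the span of $\mathcal Y$. The function $\nu$ is known. Whenever it is finite,

$$\|z\|_H\le\nu(z),\qquad\|z\|_H^2\le\nu(z)\mu(z).\tag{3.3}$$

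Take $P=n^{O(k)}$ so large that, with high probability, (3.1) holds in all its uses below. Repeat the following at most $k+O(1)$ times, while the list is not empty:

(a) draw $n^2$ members $z_i$ of the list, uniformly and independently, apply Lemma 3.1, and add the vectors $z_i/\beta_i$ to $\mathcal Y$;

(b) multiply $H$ by $v=\sum_{y\in\mathcal Y}\xi_yy$, and remove from the list every $z$ with $|v^THz|\ge\nu(z)/(Pn^2A^2)$.

By (3.1) and (3.3), step (b) removes every $z$ with $\nu(z)\le nA\|z\|_H$.

Consider $n^2+1$ independent draws from the current list, scaled so that $\|\cdot\|_H=1$. Every draw outside a basis of maximal volume is a combination of the other draws whose coefficients have absolute sum at most $n$. By symmetry, the last draw has this property with probability at least $1-n/(n^2+1)$. If the first $n^2$ draws are those of (a), the property implies $\nu(z)\le nA\|z\|_H$ for the last one. Thus each repetition divides the expected length of the list by at least $n$, and the list ends empty with high probability.

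A removed vector satisfies $|\mathcal Y|\,\mu(z)\ge\|z\|_H/(Pn^2A^2)$, and this remains true as $\mathcal Y$ grows. At the end $|\mathcal Y|=n^{O(1)}$. By (3.1), the vector $w=|\mathcal Y|^{-1}\sum_y\xi_yy$, with new variables $\xi_y$, has the required properties. $\square$

**Theorem 3.1** *Let $1\le k\le n$. With high probability, $O(k^2\log^3n)$ products give a matrix $R$ and a number $1\le\Delta\le n^{O(1)}$ such that*

$$\|Rx\|\le\|x\|_H\ \text{ for all }x,\qquad\|x\|_H\le\Delta\|Rx\|\ \text{ for all }k\text{-sparse }x.\tag{3.4}$$

*Proof.* We first obtain (3.4) with $\Delta=n^{O(k^2)}$. We construct matrices $R_i$ with rows $w_1^TH,\dots,w_i^TH$, where $\|w_j\|_H\le1$, such that

$$\|x\|_H\le(3/\theta)^i\|R_ix\|\quad\text{for all }i\text{-sparse }x.$$

The case $i=0$ is trivial. Suppose that $R_{i-1}$ is available. For each $S$ with $|S|=i$, fix $j\in S$, and let $z_S$ minimize $\|R_{i-1}z\|$ on $e_j+E_{S\setminus\{j\}}$. Let $w_i$ be given by Lemma 3.2 for the list of all the $z_S$.

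Every $x\in E_S$ can be written as $x=h+tz_S$ with $h\in E_{S\setminus\{j\}}$. The vectors $R_{i-1}h$ and $R_{i-1}z_S$ are orthogonal, so $\|R_{i-1}h\|\le\|R_ix\|$. Consequently,

$$\|h\|_H\le(3/\theta)^{i-1}\|R_ix\|,\qquad\theta\|tz_S\|_H\le|w_i^TH(x-h)|\le\|R_ix\|+\|h\|_H.$$

The triangle inequality completes the induction. We take $R=R_k/\sqrt k$. So far we have used $O(k^2\log^3n)$ products.

We now reduce $\Delta$. Suppose that (3.4) holds. Then $\ker R\cap E_S\subset\ker H$ whenever $|S|=k$. Let $\mathcal K$ be the union, over these $S$, of the sets

$$\{x\in E_S\mid x\perp(\ker R\cap E_S),\ \|Rx\|=1\}.$$

The set $\mathcal K$ is compact. If it is empty, then $H=0$ and there is nothing to prove. Otherwise every $k$-sparse vector is a multiple of a member of $\mathcal K$ plus a vector of $\ker H$. Let the columns of $U$ be a basis of maximal volume in $\mathcal K$. Each has $\|\cdot\|_H\le\Delta$, and each $x\in\mathcal K$ equals $Ua$ with $\|a\|\le\sqrt n$. Hence

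$$\|U^THx\|\le\sqrt n\,\Delta\|x\|_H\ \text{ for all }x,\qquad\|x\|_H^2\le\sqrt n\,\|U^THx\|\ \text{ for }x\in\mathcal K.\tag{3.5}$$

Let $\Xi$ have $3k$ rows, as many columns as $U$, and independent entries uniform on $[-1,1]$. Then $\|\Xi\|\le2n$. Let $0<\sigma<1$. By (3.1), a fixed unit vector $y$ satisfies $\|\Xi y\|<2\sigma$ with probability at most $(2\sigma\sqrt n)^{3k}$. The unit sphere of each subspace $U^THE_S$ has a $\sigma/(2n)$-net with at most $(5n/\sigma)^k$ points, and there are at most $n^k$ such subspaces. Therefore

$$\|\Xi y\|\ge\sigma\|y\|\quad\text{on all the subspaces }U^THE_S,$$

except with probability at most $(40n^{7/2}\sigma^2)^k$. A suitable $\sigma=n^{-O(1)}$ makes this as small as required.

The matrix $\tilde R=\Xi U^TH/(2n^{3/2}\Delta)$ costs $3k$ products, and $\|\tilde Rx\|\le\|x\|_H$ for all $x$ by (3.5). Let $R^+$ be obtained by stacking $R/\sqrt2$ and $\tilde R/\sqrt2$. For $x\in\mathcal K$,

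$$\|R^+x\|^2=\tfrac12(1+\|\tilde Rx\|^2)\ge\|\tilde Rx\|\ge\frac{\sigma\|x\|_H^2}{2n^2\Delta}.$$

Thus $R^+$ satisfies (3.4) with $\Delta^+=(2n^2\Delta/\sigma)^{1/2}$. After $O(\log(k+1))$ repetitions of this step, $\Delta=n^{O(1)}$. $\square$

## 4 Finite termination

We now remove the dependence on the accuracy. The idea is to solve the problem on a randomly chosen set of $d$ variables, and then to discard every set that cannot do strictly better. An approximate solution of modest *relative* accuracy is enough for this purpose.

For $|S|=d$, let $\phi(S)$ be the minimum of $\Psi$ on $\Omega\cap E_S$. It is attained, because $\Psi$ is a quadratic bounded below on a nonempty polyhedron.

**Algorithm 4.1**

Compute $R$ and $\Delta$ as in Theorem 3.1, with $k=\min\{2d,n\}$. Let $\mathcal S$ be the family of all sets of $d$ indices. Repeat the following steps.

**Step 1:** Draw $S\in\mathcal S$ uniformly and compute the corresponding $d$ columns of $H$. Find a minimizer $z$ of $\Psi$ on $\Omega\cap E_S$, and set $g=\nabla\Psi(z)$. If $g^T(x-z)\ge0$ for all $x\in\Omega$, stop and return $z$.

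**Step 2:** Set

$$a=\sup\{-g^T(x-z)-\tfrac12\|R(x-z)\|^2\mid x\in\Omega,\ x\text{ is }d\text{-sparse}\}.$$

Compute $\bar x$ as in Lemma 2.2, with $q(x)=\Delta\|Rx\|$, $r^2=2\Delta^2a$, $\varepsilon=1/(16\Delta^6)$ and $\delta=n^{-C_2}$, where $C_2$ is a large constant.

**Step 3:** Find a $d$-sparse $y\in\mathbb R^n$ that minimizes $\|R(y-\bar x)\|$, compute $Hy$, and define

$$\Phi(x)=\Psi(y)+\nabla\Psi(y)^T(x-y)+\tfrac12\Delta^2\|R(x-y)\|^2.$$

Keep in $\mathcal S$ only the sets $S'$ such that $\Phi(x)<\Psi(z)$ for some $x\in\Omega\cap E_{S'}$.

By convexity, the test at Step 1 holds exactly when $z$ solves (2.1). The columns already computed give the whole gradient $g$. So, on termination, the active constraints and all their multipliers are known, including those that vanish.

**Lemma 4.1** *Suppose that (3.4) holds and that the algorithm does not stop at Step 1. Then Lemma 2.2 is applicable at Step 2. If $\bar x$ has the accuracy stated there, then Step 3 discards no set that contains the support of $x^*$, and every set $S'$ that it keeps satisfies $\phi(S')<\phi(S)$.*

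*Proof.* Let $\Gamma=\Psi(z)-\Psi^*>0$. Taking $x=x^*$ in the definition of $a$ gives $a\ge\Gamma$. If $x\in\Omega$ is $d$-sparse, the point $z+(x-z)/\Delta^2$ is feasible, and (3.4) gives

$$\Gamma\ge\Psi(z)-\Psi\Big(z+\frac{x-z}{\Delta^2}\Big)\ge\frac1{\Delta^2}\Big(-g^T(x-z)-\tfrac12\|R(x-z)\|^2\Big).$$

Hence $\Gamma\le a\le\Delta^2\Gamma$. By (2.2), $q(x^*-z)^2\le2\Delta^2\Gamma\le r^2$, so Lemma 2.2 applies. The accuracy stated there is

$$\Psi(\bar x)-\Psi^*\le\varepsilon r^2\le\Gamma/(8\Delta^2).$$

By the choice of $y$, (3.4) and (2.2),

$$\|R(y-x^*)\|^2\le4\|R(\bar x-x^*)\|^2\le8(\Psi(\bar x)-\Psi^*)\le\Gamma/\Delta^2.$$

By convexity, $\Phi(x^*)\le\Psi^*+\Gamma/2<\Psi(z)$. This proves that the sets containing the support of $x^*$ are kept.

Finally, (3.4) implies $\Phi(x)\ge\Psi(x)$ for all $d$-sparse $x$. Every set $S'$ that is kept therefore satisfies $\phi(S')<\Psi(z)=\phi(S)$. $\square$

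**Theorem 4.1** *There is a randomized algorithm that, given only $b$, $l$, $u$ and access to products with a positive semidefinite $H$, returns an exact solution of (2.1) whenever one exists. If some solution differs from the initial point in at most $d\ge1$ components, the number of products is $O(d^2\log^3n)$, both in expectation and with high probability.*

*Proof.* Suppose first that $d$ is known, and apply Algorithm 4.1. Since $S$ is uniform in $\mathcal S$, the expected number of $S'\in\mathcal S$ with $\phi(S')<\phi(S)$ is at most $|\mathcal S|/2$. By Lemma 4.1, $\mathcal S$ is never empty unless one of the randomized procedures fails. Therefore the probability of completing $t$ iterations, without stopping and without such a failure, is at most $n^d2^{-t}$.

With high probability, the algorithm thus stops within $O(d\log n)$ iterations. Since $\Delta=n^{O(1)}$, each of them costs $O(d\log n)$ products. Including the computation of $R$, the total is $O(d^2\log^3n)$.

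If $d$ is unknown, try $d'=1,2,4,\dots$, with $n$ as the last value. Abandon a trial when it exhausts the above bounds for $d'$, or when one of its instructions cannot be executed. If the total number of products reaches $n$, or if all trials fail, read the $n$ columns of $H$ and solve (2.1) directly.

This procedure always returns a solution and never uses more than $2n$ products. The first trial with $d'\ge d$ succeeds with high probability, and the costs up to that trial add up to $O(d^2\log^3n)$. If the limit of $n$ products is reached before that trial ends, then $2n$ is also $O(d^2\log^3n)$. A failure probability of at most $1/n$ adds at most 2 to the expectation. $\square$

**Remark**

The proofs use only that $\Omega$ is a convex polyhedron containing the initial point. Theorems 2.2 and 4.1 therefore remain valid under additional linear constraints.

## 5 Lower bounds

Our algorithms multiply $H$ by random vectors that involve all the variables. We now show that neither feature can be avoided. In this section $\Omega=\{x\mid x\ge0\}$ and $e=(1,\dots,1)^T$. The first proof uses an adversary that builds the problem as the method proceeds, as in [17].

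**Theorem 5.1** *Let $b=-e$, and consider a deterministic method that returns a point after at most $m$ products.*

*(a) If $m\le n-2$, there is a positive semidefinite $H$ for which (2.1) is solved by a coordinate vector, but not by the returned point.*

*(b) If $m\le\sqrt n-2$, this $H$ can be chosen so that $\|H\|\le L=2n^{5/2}$ and the error in $\Psi$ is at least $L/(4n^3)$.*

*Proof.* We may assume that exactly $m$ products are requested. Call the vectors $v_1,\dots,v_m$, and let $v_{m+1}$ be the returned point. Set $p_0=0$. When $v_t$ appears, choose $p_t$ such that

$$p_t^Tv_s=e^Tv_s\quad\text{for }s\le t,\tag{5.1}$$

and put $h_t=p_t-p_{t-1}$. Then $h_t^Tv_s=0$ for $s<t$. Define

$$H=ee^T+\sum_{t=1}^{m+1}h_th_t^T.$$

The product $Hv_s$ depends only on $h_1,\dots,h_s$, so it can be supplied when it is requested. We have

$$\Psi(x)+\tfrac12=\tfrac12\Big((1-e^Tx)^2+\sum_{t=1}^{m+1}(h_t^Tx)^2\Big).$$

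If an index $i$ lies outside the supports of all the $p_t$, then $e_i$ is a solution and $\Psi^*=-1/2$. At $x=v_{m+1}$, the $m+2$ numbers being squared add up to 1, by (5.1). The error is then at least $1/(2(m+2))$.

Condition (5.1) asks us to express the sum of the rows of $[v_1\ \cdots\ v_t]$ as a combination of those rows. For (a), use a basis of rows that extends the one chosen at the previous step. All the supports then lie in a set of at most $m+1<n$ indices.

For (b), Carathéodory's theorem gives $p_t\ge0$ with $e^Tp_t=n$ and at most $t+1$ nonzero components. The supports cover fewer than $(m+2)^2\le n$ indices. Moreover $\|h_t\|^2\le2n^2$, so $\|H\|\le2n^2(m+2)\le L$. The error is at least $1/(2\sqrt n)=L/(4n^3)$. $\square$

We say that a method *touches* a variable if it multiplies $H$ by a vector in which that component is not zero.

**Theorem 5.2** *Let $m\ge2$ and $n=dm$. There is a family of strictly convex problems, with condition number at most $4m$ and $d$-sparse solutions, with the following property. Every method that solves all of them exactly with probability one touches at least $d(m-1)/2$ variables on average.*

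*Proof.* Let $b=-e/m$, and let $H$ have $d$ diagonal blocks of order $m$ of the form

$$ee^T/m+I-e_ie_i^T,$$

where the index $i$ is chosen uniformly and independently for each block. The solution on a block is $e_i$, and the norm of the block is at most 2. On a block, the Cauchy-Schwarz inequality applied to $x_i=e^Tx-\sum_{j\ne i}x_j$ gives $x_i^2\le(2m-1)x^THx$. Hence $\|x\|^2\le2m\,x^THx$, and the condition number is at most $4m$.

Fix the random choices of the method and all the blocks but one. Run the method with that block replaced by $ee^T/m+I$, and order the variables of the block by the time at which they are first touched. The true run coincides with this one until $i$ is touched. At most one variable can be missing from the order, since otherwise two different problems would receive the same answer. If $i$ is in position $t$, at least $t$ variables of the block are touched. The average is at least $(m-1)/2$, and we sum over the blocks. $\square$

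In particular, an exact method that multiplies $H$ only by vectors of faces of dimension at most $s$ needs at least $n/(4s)$ products on average on this family.

## 6 Conclusions

For convex problems with a solution that differs from the initial point in at most $d$ components, we can draw the following conclusions.

(a) Finite termination with a number of products free of conditioning, which is characteristic of conjugate gradients, survives the introduction of bounds. Not knowing the relevant variables raises the count from $d$ to at most $O(d^2\log^3n)$ in expectation. Dual degeneracy has no effect on this bound.

(b) No choice of inner solver or of criterion for leaving a face gives the same guarantee to a deterministic method, or to one whose products are confined to small faces.

(c) Two questions remain open. We have a bound nearly linear in $d$ only for approximate solutions, and we do not know whether $d\,(\log n)^{O(1)}$ products suffice for exact ones. We also do not know whether the remaining work can be made polynomial while the number of products stays polynomial in $d$ and $\log n$.
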